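# How much can the center γ-condition gain? Sharp limits for holomorphic operators and random polynomial systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The α-test for Newton-type methods is often weakened by pairing the γ-condition with a center condition that has a smaller constant γ₀. We determine how much this can gain when both constants are optimal and each condition is imposed on the ball that its test requires. For holomorphic operators between complex Banach spaces we prove $\gamma\le\frac{5+\sqrt2}{4}\gamma_0$, with equality for a quartic map of $\mathbb C^3$ in the $\ell^1$ norm. No criterion built on the two conditions can certify a holomorphic problem with $\beta\gamma>0.29743\ldots$, and this bound is sharp for existence criteria. For real or complex Kostlan–Shub–Smale systems of fixed degree $d\ge3$ in $n$ unknowns, with Euclidean norms, $\gamma_0=\gamma$ at every regular starting point, except with probability $\exp(-\Theta(n^{3/2}))$. In projective charts we find the exact constant in the exponent.

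## 1. Introduction

Let $X,Y$ be Banach spaces over $\mathbb K=\mathbb R$ or $\mathbb C$, and write $U(x,r)$ for an open ball. Let $F:D\subset X\to Y$ be of class $C^2$ on an open set. We consider the equation $F(x)=0$ and the two-step Newton method
$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n-F'(x_n)^{-1}F(y_n).\tag{1.1}$$
Assume that $\Gamma=F'(x_0)^{-1}$ exists and $\|\Gamma F(x_0)\|\le\beta$. Put
$$\omega(s)=(1-s)^{-2}-1,\qquad \tau_0=1-1/\sqrt2 ,$$
so that $\omega(\tau_0)=1$ and $\omega'(\tau_0)=4\sqrt2$.

For analytic $F$, Smale's theory [13] uses
$$a_k=\|\Gamma F^{(k)}(x_0)\|/k!,\qquad \gamma_S=\sup_{k\ge2}a_k^{1/(k-1)}.$$
Wang and Han (see [15]) replaced analyticity by the γ-condition, the first of the two conditions below. The second is its center version. Both include the requirements $gR\le1$ and $U(x_0,R)\subset D$.

- $W(g,R)$: $\ \|\Gamma F''(x)\|\le g\,\omega'(g\|x-x_0\|)$ on $U(x_0,R)$.
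- $C(g,R)$: $\ \|\Gamma(F'(x)-F'(x_0))\|\le\omega(g\|x-x_0\|)$ on $U(x_0,R)$.

The classical test asks for $W(g,\tau_0/g)$ and $\beta g\le3-2\sqrt2=0.1715\ldots$. It guarantees convergence of Newton's method [15] and of (1.1) [7]. Magreñán and Argyros used center conditions to weaken such tests [8, 9]. The paper [1] treats (1.1) under the hypotheses

**(H)** $\ 0<g_0\le g$, $\ R_0=\min\{1/g,\tau_0/g_0\}$, $\ \overline U(x_0,R_0)\subset D$, and $C(g_0,R_0)$, $W(g,R_0)$ hold.

Its bound on $\beta g$ increases to about $0.382$ as $g_0/g\to0$.

A small ratio $g_0/g$ may only reflect a poor choice of $g$. To measure the real gain we compare the optimal constants
$$\gamma_0=\inf\{g:C(g,\tau/g)\},\qquad \gamma=\inf\{g:W(g,\tau/g)\}.\tag{1.2}$$
Both conditions become weaker as $g$ grows. We take $\tau=\tau_0$ unless stated otherwise. We also treat $\tau=1$, the other customary choice.

For real operators $\gamma/\gamma_0$ is unbounded. However, Remark 3.4(d) of [1] turns to analytic operators, and the example of [1] is polynomial. We ask what the center constant can achieve there, and obtain three answers.

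1. For holomorphic operators on complex Banach spaces, the largest value of $\gamma/\gamma_0$ is $(5+\sqrt2)/4=1.6035\ldots$. For $\tau=1$ it is $1.5558\ldots$ (Theorem 3.4).
2. For these operators, no valid criterion based on (H) reaches beyond $\beta\gamma=0.29743\ldots$, whatever $g_0/g$ is (Theorem 3.5).
3. For Kostlan–Shub–Smale systems of fixed degree $d\geq 3$ in $n$ unknowns, with Euclidean norms, $a_2=\gamma_0=\gamma=\gamma_S$ at all regular starting points simultaneously, except with probability $\exp(-\Theta(n^{3/2}))$ (Theorem 4.3). No valid criterion based on (H) then improves on Smale's test.

We know of no earlier sharp bound for $\gamma/\gamma_0$, and of no earlier estimate for the probability that $a_2<\gamma_S$. The use of monomials on $\ell^1$ as extremals for Cauchy-type estimates is classical; see Harris [5]. Shub and Smale [12] bound $\gamma_S$ by a condition number. Montanari and Subag [11] give uniform bounds for the derivatives of large random systems. These works estimate sizes, whereas we must decide which derivative attains the supremum in $\gamma_S$.

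Section 2 constructs the scalar majorants. Section 3 treats holomorphic operators and Section 4 treats random systems. Section 5 applies the results to the table and the integral equation of [1].

## 2. Majorizing functions

For $0\le s<1$ and $u=1-s$, set
$$\nu(s)=s-\frac{\omega(s)}{\omega'(s)}=1-\tfrac32u+\tfrac12u^3 .$$
This is an increasing bijection of $[0,1)$. Define $m$ on $[0,1)$ by
$$m(\nu(s))=\omega'(s)=2u^{-3}.$$
The function $K^{2/3}-(K-1)^{2/3}$ decreases from $1$ to $0$ on $[1,\infty)$. Let $K_*\in(1.555,1.556)$ be the solution of
$$K_*^{2/3}-(K_*-1)^{2/3}=\tfrac23 .$$

**Lemma 2.1.**

(a) We have $\rho\,m(r)\le\omega(r+\rho)$ for $r,\rho\ge0$ with $r+\rho<1$. Equality holds if $r=\nu(s)$ and $\rho=s-r$.

(b) We have $m(r)\le K_*\omega'(K_*r)$ on $[0,1/K_*)$, with equality at a point $r_*$ of this interval.

(c) The tangent line $\psi_*$ to $m$ at $r_*$ has positive coefficients, and $\psi_*\le m$ on $[0,1)$.

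*Proof.* (a) The tangent to the convex function $\omega$ at $s$ is $t\mapsto\omega'(s)(t-\nu(s))$.

(b) Put $c=K_*^{1/3}$ and $v=(K_*-1)^{1/3}$, so that $c^2-v^2=2/3$. For $r=\nu(1-u)$, expansion gives
$$cu+K_*r-1=\tfrac12(cu-v)^2(cu+2v)\ge0 .$$
Thus $1-K_*r\le cu$, which is the asserted inequality. Equality holds at $u_*=v/c\in(0.709,0.710)$, where $1-K_*r_*=v>0$.

(c) We have $m'(r)=4/(u^4(1-u^2))>0$. Hence $m$ is concave on the initial interval where $u^2\ge2/3$, and convex afterwards. Since $u_*^2<2/3$, we get $\psi_*\le m$ on the convex part. Moreover,
$$0<\psi_*(0)=\frac{4(u_*^2+u_*-1)}{u_*^4(1+u_*)}<\frac{0.8564}{0.4318}<2=m(0).$$
On the initial interval, $m-\psi_*$ is therefore concave and nonnegative at both ends. ∎

For $0<\sigma\le\tau_0$ define
$$K(\sigma)=\frac1\sigma\Big(\tau_0+\frac{\omega(\sigma)}{4\sqrt2}\Big).$$
Since $K'(\sigma)\le-1/\tau_0+3/2<0$, we have $K(\sigma)\ge K(\tau_0)=(5+\sqrt2)/4>K_*$.

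**Lemma 2.2.** Let $K=K(\sigma)$ and $r_1=\tau_0/K$. Then $r_1<\sigma$, and the following hold.

(a) $\omega(\sigma)/(\sigma-r)\le K\omega'(Kr)$ whenever $\nu(\sigma)\le r\le r_1$.

(b) There is a polynomial $\psi_\sigma$ with nonnegative coefficients such that $\psi_\sigma(r_1)=K\omega'(Kr_1)$ and
$$\rho\,\psi_\sigma(t)\le\omega(t+\rho)\qquad(t,\rho\ge0,\ t+\rho\le\sigma).$$
For $\sigma=\tau_0$ it has degree two.

*Proof.* The definition of $K$ gives $\sigma-r_1=\omega(\sigma)/(4\sqrt2K)>0$.

(a) The inequality reads $\omega(\sigma)(1-Kr)^3\le2K(\sigma-r)$. It is an equality at $r_1$. It holds at $\nu(\sigma)$ by Lemma 2.1(a), (b) and $K>K_*$. Its left side is convex and its right side is affine, so it holds in between.

(b) Write
$$\frac{r_1}{\sigma-r_1}=\frac{4\sqrt2\,\tau_0}{\omega(\sigma)}=j+\theta,$$
with $j$ an integer and $0\le\theta<1$. Then $j\ge1$, and $j=1$, $\theta>0$ for $\sigma=\tau_0$. Set
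$$\psi_\sigma(t)=4\sqrt2K\,(t/r_1)^j\,(1-\theta+\theta t/r_1).$$
The function $(\sigma-t)\psi_\sigma(t)$ is log-concave on $(0,\sigma)$ and has a critical point at $r_1$. Its maximum is therefore $\omega(\sigma)$.

Every monomial of $\rho\,\psi_\sigma(t)$ has degree at least two. For $t+\rho=s\le\sigma$, scaling gives
$$\rho\,\psi_\sigma(t)\le(s/\sigma)^2\omega(\sigma)\le\omega(s).$$
The last step holds because $s\omega'(s)/\omega(s)=2/((1-s)(2-s))<2$ on $(0,\tau_0]$. ∎

## 3. Semilocal criteria for holomorphic operators

We begin with two standard facts.

**Lemma 3.1.** Condition $C(g,R)$ implies $a_2\le g$. For either value of $\tau$ we have $a_2\le\gamma_0\le\gamma$. If $F$ is a polynomial operator on $X$, then also $\gamma\le\gamma_S$.

*Proof.* For the first claim, divide $C(g,R)$ by $\|x-x_0\|$ and let $x\to x_0$ along rays. Integrating $W(g,R)$ gives $C(g,R)$. For the last claim, use
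$$\|\Gamma F''(x)\|\le\sum_{k\ge2} k(k-1)a_k\|x-x_0\|^{k-2}.\qquad∎$$

A *criterion* is a set of triples $(\beta,g_0,g)$. Call it *valid* over $\mathbb K$ if every analytic operator over $\mathbb K$ that satisfies (H) with one of these triples has a zero in $D$. Any criterion that guarantees convergence of (1.1), or of another method, to a solution is valid.

**Lemma 3.2.** Put $\sigma=g_0R_0\in(0,\tau_0]$. A criterion is valid if and only if all its triples satisfy
$$\beta g_0\le\frac{\sigma(1-2\sigma)}{1-\sigma}.\tag{3.1}$$
In particular, validity requires $\beta g_0\le3-2\sqrt2$.

*Proof.* Scale so that $g_0=1$. Sufficiency is Kantorovich's majorant principle [6, Ch. XVIII]. Indeed, $x\mapsto x-\Gamma F(x)$ is majorized by $t\mapsto\beta+t^2/(1-t)$, which has a fixed point in $[0,\sigma]$ under (3.1).

For necessity, suppose that (3.1) fails, and take
$$F(z)=\beta-z+\frac{z^2}{1-z},\qquad x_0=0.$$
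This function satisfies (H) on any disc or interval of radius slightly larger than $\sigma$. It decreases on $[-\sigma,\sigma]$ and $F(\sigma)>0$, so it has no zero there. Its zeros solve $2z^2-(1+\beta)z+\beta=0$. They can be nonreal only if $\beta>3-2\sqrt2$, and then $|z|^2=\beta/2>\tau_0^2$. So $D$ can be chosen to contain no zero.

Finally, the right side of (3.1) increases to $3-2\sqrt2$ as $\sigma\uparrow\tau_0$. ∎

The extremal operators come from the next lemma.

**Lemma 3.3.** Let $0<\sigma\le1$. Let $\psi$ be a polynomial with nonnegative coefficients such that $\rho\,\psi(t)\le\omega(t+\rho)$ for $t,\rho\ge0$, $t+\rho<\sigma$. On $\mathbb C^3$ with the $\ell^1$ norm, put
$$F(z)=c+z+\psi(z_1)z_2z_3\,e_1,\qquad x_0=0,$$
where $c$ is any vector. Then $C(1,\sigma)$ holds, and $\|F''(re_1)\|\ge\psi(r)$ for $r\ge0$.

*Proof.* We have $F'(0)=I$. Put $t=|z_1|$ and $\rho=|z_2|+|z_3|$. The operator norm on $\ell^1$ is the largest column norm, so
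$$\|F'(z)-I\|\le\max\{\rho\,\psi(t),\ \tfrac14\rho^2\psi'(t)\}.$$
By convexity, $\tfrac\rho2\psi'(t)\le\psi(t+\tfrac\rho2)$. Hence, for $t+\rho<\sigma$,
$$\tfrac14\rho^2\psi'(t)\le\tfrac\rho2\,\psi(t+\tfrac\rho2)\le\omega(t+\rho).$$
This proves $C(1,\sigma)$. Also $F''(re_1)(e_2,e_3)=\psi(r)e_1$. ∎

**Theorem 3.4.** Let $F$ be holomorphic between complex Banach spaces.

(a) Let $\tau=\tau_0$. If $C(g_0,\sigma/g_0)$ holds with $0<\sigma\le\tau_0$, then $\gamma\le K(\sigma)g_0$. In particular,
$$\gamma_0\le\gamma\le\frac{5+\sqrt2}{4}\,\gamma_0 .$$

(b) For $\tau=1$ we have $\gamma_0\le\gamma\le K_*\gamma_0$.

(c) Each of these upper bounds is attained by a polynomial map of $\mathbb C^3$ with the $\ell^1$ norm. The map can be taken quartic for $(5+\sqrt2)/4$ and cubic for $K_*$.

*Proof.* Normalize so that $x_0=0$, $F'(0)=I$ and $C(1,\sigma)$ holds, where $\sigma=1$ in (b). Let $\|x\|=r<s\le\sigma$ with $s<1$, and let $\|h\|=1$. Cauchy's estimate for $\zeta\mapsto F'(x+\zeta h)-I$ on $|\zeta|<s-r$ gives
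$$\|F''(x)\|\le\frac{\omega(s)}{s-r}.\tag{3.2}$$
If $r=\nu(s)$, the right side equals $m(r)$. Also $\|F''(0)\|\le2=m(0)$ by Lemma 3.1.

For (b), Lemma 2.1(b) now gives $W(K_*,1/K_*)$.

For (a), let $K=K(\sigma)$ and $r<r_1$. If $r\le\nu(\sigma)$, then
$$\|F''(x)\|\le m(r)\le K_*\omega'(K_*r)\le K\omega'(Kr).$$
Otherwise use (3.2) with $s=\sigma$, followed by Lemma 2.2(a). Thus $W(K,\tau_0/K)$ holds.

For (c), apply Lemma 3.3 with $\psi=\psi_\sigma$. Then $C(1,\sigma)$ holds and $\|F''(r_1e_1)\|\ge K\omega'(Kr_1)$. For every $g<K$, the point $r_1e_1$ lies in $U(0,\tau_0/g)$ and violates $W(g,\tau_0/g)$. Hence $\gamma=K(\sigma)$. When $\sigma=\tau_0$, part (a) forces $\gamma_0=1$.

For $\tau=1$, argue in the same way with $\psi_*$ and $r_*$. Lemma 2.1(a), (c) supplies the hypothesis of Lemma 3.3. ∎

**Theorem 3.5.** Let $F$ be holomorphic between complex Banach spaces, and let it satisfy (H) with a triple from a valid criterion. Then, with $\tau=\tau_0$,
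$$\beta\gamma\le\alpha^\sharp:=\max_{1\le y\le\sqrt2}\frac{(2-y)(y^2+4\sqrt2-5)}{4\sqrt2}=0.29743\ldots$$
For the valid criterion (3.1), equality is attained by a polynomial map with $\beta=\|\Gamma F(x_0)\|$.

*Proof.* Put $\sigma=g_0R_0$ and $y=1/(1-\sigma)$. Lemma 3.2 and Theorem 3.4(a) give
$$\beta\gamma\le\frac{1-2\sigma}{1-\sigma}\Big(\tau_0+\frac{\omega(\sigma)}{4\sqrt2}\Big),$$
which is the stated function of $y$. Its maximum is at $y=\big(2+\sqrt{19-12\sqrt2}\big)/3$.

For the corresponding $\sigma$, take the map of Lemma 3.3 with $\psi=\psi_\sigma$ and $\|c\|=\beta=\sigma(1-2\sigma)/(1-\sigma)$. Put $g_0=1$ and $g=1/\sigma$, so that $R_0=\sigma$. By (3.2) and $\omega(\sigma)\le1$,
$$\|F''(x)\|\le\frac{g}{1-g\|x\|}\le g\,\omega'(g\|x\|)\qquad(\|x\|<\sigma).$$
So (H) and (3.1) hold, while $\gamma=K(\sigma)$ and $\beta\gamma=\alpha^\sharp$. ∎

**Remark 3.6.** (a) The possible gain over the classical test is thus a factor $\alpha^\sharp/(3-2\sqrt2)=1.733\ldots$. This is exact for existence criteria. For convergence of (1.1) it is an upper bound, and we do not claim that (3.1) makes (1.1) converge.

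(b) Complex scalars are needed. On $\mathbb R$, take $F'(x)=1+x\sin kx$ and $x_0=0$. Then $\gamma_0\le1/2$, while $\gamma\to\infty$ as $k\to\infty$.

## 4. Semilocal criteria for random systems

In this section all norms are Euclidean and $b=\dim_{\mathbb R}\mathbb K$. A standard Gaussian $\xi\in\mathbb K$ has density proportional to $e^{-b|\xi|^2/2}$. Thus $\mathbb E|\xi|^2=1$ and $\mathbb P(|\xi|\ge x)\le e^{-bx^2/2}$.

A *KSS form* of degree $k$ is $q(z)=\sum_{|a|=k}\binom ka^{1/2}\xi_az^a$, with independent standard Gaussian $\xi_a$. Its covariance is $\langle z,z'\rangle^k$, and its law is unitarily invariant. A *KSS map* has independent KSS forms as components.

The norm of a homogeneous map is its maximum on the unit sphere. By Banach's theorem [2], this equals the norm of the associated symmetric multilinear map.

**Lemma 4.1.** Fix $k$ and $\varepsilon,\delta\in(0,1)$, and let $n$ be large.

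(a) A KSS map $P$ of degree $k$, with $n$ components and at most $n+1$ variables, satisfies $\mathbb P(\|P\|>T)\le e^{O(n)-T^2/8}$.

(b) There is $c_\varepsilon>0$ such that a quadratic KSS form $q$ on $\mathbb K^n$ satisfies
$$\mathbb P\big(\|q\|>(1+\varepsilon)\sqrt{2n}\big)\le e^{-c_\varepsilon n},\qquad \mathbb P\big(\|q\|<(1-\varepsilon)\sqrt{2n}\big)\le e^{-c_\varepsilon n^2}.$$

(c) Let $G$ be an $n\times n$ standard Gaussian matrix, with least singular value $s_{\min}$. Then $\mathbb P(\sqrt n\,s_{\min}\ge x)\le e^{-bx^2/2}$. Moreover, for $0\le t=O(\sqrt n)$, the event
$$\mathcal A=\{t\le s_{\min}^2\le t+1,\ \text{and at most }\delta n\text{ singular values are}\le n^{3/8}\}$$
has probability at least $e^{-bnt/2-O(n\log n)}$.

*Proof.* (a) Take $\frac1{2(k+1)}$-nets of the two unit spheres. They have $e^{O(n)}$ points, and $\|P\|\le2\max|\langle P(z),w\rangle|$ over the nets. Each $\langle P(z),w\rangle$ is standard Gaussian.

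(b) We use Householder reduction, as Trotter did [14]. Write $q(x)=x^TSx$, where the symmetric matrix $S$ has diagonal variance $1$ and off-diagonal variance $1/2$. A unitary change of the last $n-1$ variables turns the off-diagonal part of the first row into a nonnegative multiple of the first coordinate vector. The remaining block keeps its law and stays independent of that row. Iterating, $q$ is unitarily equivalent to
$$\sum_{j\le n}\xi_jx_j^2+\sqrt2\sum_{j<n}\chi_jx_jx_{j+1}.$$
Here the $\xi_j$ are standard Gaussian, and the $\chi_j$ are norms of independent standard Gaussian vectors in $\mathbb K^{n-j}$. The first estimate follows from $\|q\|\le\max|\xi_j|+\sqrt2\max\chi_j$ and Gaussian concentration.

For the second, put $\ell=\lceil\varepsilon n/2\rceil$. Evaluate the reduced form at the unit vector whose first $\ell$ entries are $\ell^{-1/2}$, and at the same vector with alternating signs. Subtracting gives
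$$\|q\|\ge Z:=\frac{\sqrt2}{\ell}\sum_{j<\ell}\chi_j .$$
Since $\operatorname{Var}\chi_j\le1$, we have $\mathbb E\chi_j\ge\sqrt{n-j-1}$. Hence $\mathbb EZ\ge(1-\varepsilon/2)\sqrt{2n}$ for large $n$. The variable $Z$ is $\sqrt{2/\ell}$-Lipschitz in the underlying Gaussians, so concentration bounds the probability by $e^{-\varepsilon^3n^2/16}$.

(c) The eigenvalues $\mu_i$ of $G^*G$ have joint density proportional to
$$\prod_i\mu_i^{b/2-1}e^{-b\mu_i/2}\prod_{i<j}|\mu_i-\mu_j|^b;$$
see [3]. Translation gives, for symmetric sets $E\subset(0,\infty)^n$,
$$\mathbb P\big((\mu_i-t)_i\in E\big)=e^{-bnt/2}\,\mathbb E\Big[\mathbf 1_E(\mu)\prod_i\Big(\frac{\mu_i}{\mu_i+t}\Big)^{1-b/2}\Big].$$
Taking $E=(0,\infty)^n$ proves the tail bound.

Next let $E$ require $n^{-2}\le\min\mu_i\le1$ and $\#\{i:\mu_i\le n^{3/4}\}\le\delta n$. The variable $n\min\mu_i$ has a limit law on $(0,\infty)$ [4]. The empirical law of the $\mu_i/n$ converges in probability to an atomless law [10]. Hence $\mathbb P(\mu\in E)\to1$. On $E$ the product is at least $e^{-O(n\log n)}$, and $(\mu_i-t)_i\in E$ implies $\mathcal A$. ∎

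The next lemma shows that a slightly dominant cubic term already separates $\gamma_0$ from $\gamma$.

**Lemma 4.2.** Fix $d\ge3$, $\kappa>1$ and $\tau\in\{\tau_0,1\}$. There is $\eta>0$, independent of $n$, with the following property. Let $F:\mathbb K^n\to\mathbb K^n$ be a polynomial map of degree at most $d$ with $F'(0)$ invertible, and let $x_0=0$. For unit vectors $v,e$ put $c_k=\langle\Gamma F^{(k)}(0)v^k,e\rangle/k!$. Suppose that, for some $L>0$,
$$|c_2|,\,a_2\in[1-\eta,1+\eta]\,L,\qquad |c_3|,\,a_3\in[1-\eta,1+\eta]\,\kappa L^2,$$
and $a_k\le\eta L^{k-1}$ for $k\ge4$. Then $\gamma_0<\gamma$.

*Proof.* Scale so that $L=1$. Let $g_1$ be the least $g>0$ such that
$$2/g+6\kappa s/g^2\le\omega'(s)\qquad(0\le s<\tau).\tag{4.1}$$
Since $\omega'(s)=2+6s+O(s^2)$ and $\kappa>1$, we have $g_1>1$. So (4.1) is strict near $s=0$ when $g=g_1$. Integration shows that
$$\frac{2/g_1+3\kappa s/g_1^2}{\omega(s)/s}$$
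extends continuously to $[0,\tau]$ with maximum below $1$. We can therefore fix $g<g_1$ and $\theta<1$ with
$$2s/g+3\kappa s^2/g^2\le\theta\,\omega(s)\qquad(0\le s<\tau).$$
For this $g$, inequality (4.1) fails at some $s_1<\tau$.

If $\|x\|=s/g<\tau/g$ and $\eta$ is small, then
$$\|\Gamma(F'(x)-F'(0))\|\le\sum_{k\ge2} ka_k(s/g)^{k-1}\le\theta\,\omega(s)+O(\eta)s\le\omega(s).$$
Hence $\gamma_0\le g$.

Now choose $\zeta\in\mathbb K$ with $|\zeta|=s_1/g$ and $|2c_2+6c_3\zeta|=2|c_2|+6|c_3\zeta|$. For small $\eta$,
$$\|\Gamma F''(\zeta v)\|\ge2+6\kappa s_1/g-O(\eta)>g\,\omega'(s_1).$$
So $W(g',\tau/g')$ fails for all $g'$ near $g$, and $\gamma>g$. ∎

Let $f:\mathbb K^{n+1}\to\mathbb K^n$ be a KSS map of degree $d$. The associated affine system is $F(x)=f(1,x)$. For a unit vector $p$, the *projective chart* at $p$ is $F_p(u)=f(p+u)$, $u\in p^\perp$, with starting point $u=0$. The chart at $(1,0,\dots,0)$ is $F$ with $x_0=0$.

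Call a starting point *regular* if the derivative there is invertible, and *exceptional* if in addition $a_2<\gamma_S$. By Lemma 3.1, $a_2=\gamma_0=\gamma=\gamma_S$ at every regular point that is not exceptional. The events below are semialgebraic, hence measurable.

**Theorem 4.3.** Fix $d\ge3$ and $\tau\in\{\tau_0,1\}$, and put
$$J=\sqrt{\frac{6(d-1)}{d-2}} .$$
Consider the events

- $\mathcal E_1$: the point $x_0=0$ is regular for $F$, and $\gamma_0<\gamma$ there;
- $\mathcal E_2$: the starting point of some projective chart is exceptional;
- $\mathcal E_3$: some $x_0\in\mathbb K^n$ is exceptional for $F$.

Then
$$\lim_{n\to\infty}\frac{\log\mathbb P(\mathcal E_1)}{n^{3/2}}=\lim_{n\to\infty}\frac{\log\mathbb P(\mathcal E_2)}{n^{3/2}}=-bJ .$$
Moreover, for some $c=c(d)>0$ and all large $n$,
$$\mathbb P(\mathcal E_1)\le\mathbb P(\mathcal E_3)\le e^{-cn^{3/2}}.$$

*Proof.* Since $\mathcal E_1\subset\mathcal E_2\cap\mathcal E_3$, we need upper bounds for $\mathcal E_2,\mathcal E_3$ and a lower bound for $\mathcal E_1$.

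Write $f(p+u)=\sum_kQ_k(p;u)$, with $Q_k$ homogeneous of degree $k$ in $u$. For $u,u'\perp p$, the covariance of a component of $f(p+u)$ is $(1+\langle u,u'\rangle)^d$. Hence, on $p^\perp$,
$$Q_k(p;\cdot)=\binom dk^{1/2}P_k,\quad\text{with independent KSS maps }P_k.\tag{4.2}$$

*Step 1: reduction to a net.* Put $H_p=p^\perp$ when treating $\mathcal E_2$, and $H_p=\{0\}\times\mathbb K^n$ when treating $\mathcal E_3$. In the second case, $x_0$ corresponds to $p=(1,x_0)/N$ with $N=\|(1,x_0)\|$. Indeed,
$$F(x_0+Nx)=N^df(p+(0,x)),$$
and rescaling does not affect whether a point is exceptional.

Let $\pi_p$ be the orthogonal projection onto $H_p$. For unit vectors $p,w$ set
$$S_k(p,w)=\max_{\|u\|=1}|\langle Q_k(p;\pi_pu),w\rangle|,\qquad s(p)=\min_wS_1(p,w).$$
Then $s(p)$ is the least singular value of the derivative on $H_p$. At a regular point, duality gives $a_k=\max_wS_k(p,w)/S_1(p,w)$. Thus
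$$a_k\le\frac{\max_wS_k(p,w)}{s(p)},\qquad a_2\ge\frac{\min_wS_2(p,w)}{s(p)} .$$
If $p$ is exceptional, it follows that for some $k\ge3$
$$s(p)^{k-2}\max_wS_k(p,w)>\big(\min_wS_2(p,w)\big)^{k-1}.\tag{4.3}$$

Fix $\Lambda>0$ and $0<\varepsilon<1/5$. Take $n^{-2}$-nets for $p,u,w$; together they have $e^{O(n\log n)}$ points. Let $\mathcal B$ be the event that $\|f\|\le\Lambda n^{3/4}$ and that, at all net points,
$$s(p)\le\Lambda n^{1/4},\qquad S_2(p,w)\ge(1-\varepsilon)\sqrt{d(d-1)n}.$$

For fixed $p$, the derivative has independent rows with covariance
$$d\langle u,u'\rangle+d(d-1)\langle u,p\rangle\langle p,u'\rangle .$$
The eigenvalues of this covariance are at most $d^2$, so $s(p)$ is stochastically dominated by $d\,s_{\min}$. To bound $S_2$ from below, restrict it to $H_p\cap p^\perp$, which has dimension at least $n-1$, and use (4.2). Lemma 4.1 and a union bound give
$$\mathbb P(\mathcal B^c)\le\exp\big(-c_d\Lambda^2n^{3/2}+O(n\log n)\big),\tag{4.4}$$
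where $c_d>0$ depends only on $d$.

On $\mathcal B$, Banach's theorem gives $S_k\le\binom dk\Lambda n^{3/4}$. It also shows that $\langle Q_k(p;\pi_pu),w\rangle$ is $O(n^{3/4})$-Lipschitz in $(p,u,w)$. Passing to the nets therefore changes this quantity, $S_k$ and $s(p)$ by $O(n^{-5/4})$.

So on $\mathcal B$ the left side of (4.3) is $O(n^{(k+1)/4})$, while the right side is at least a constant times $n^{(k-1)/2}$. For large $n$ this forces $k=3$. Consequently some net point satisfies
$$s(p)\,|\langle Q_3(p;\pi_pu),w\rangle|\ge(1-5\varepsilon)\,d(d-1)\,n.\tag{4.5}$$

*Step 2: the upper bounds.* Take $\varepsilon=1/10$ and $\Lambda^2<3/(d-2)$. Then (4.5) is impossible on $\mathcal B$, and (4.4) gives the bound for $\mathcal E_3$.

For $\mathcal E_2$, take $\varepsilon$ arbitrary and $c_d\Lambda^2>bJ$. At a fixed net point, (4.2) gives
$$s(p)=\sqrt{d/n}\;V_1,\qquad|\langle Q_3(p;\pi_pu),w\rangle|\le\binom d3^{1/2}V_2,$$
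where $V_1,V_2$ are independent and $\mathbb P(V_i\ge x)\le e^{-bx^2/2}$. Inequality (4.5) implies
$$V_1V_2\ge h:=(1-5\varepsilon)Jn^{3/2},$$
and hence $\frac b2V_1^2+\frac b2V_2^2\ge bh$. Comparison with a sum of two independent exponential variables bounds the probability of this by $(1+bh)e^{-bh}$. Summing over the nets and letting $\varepsilon\to0$ gives
$$\limsup n^{-3/2}\log\mathbb P(\mathcal E_2)\le-bJ .$$

*Step 3: the lower bound.* By (4.2),
$$F(x)=F(0)+\sqrt d\,Gx+\sum_{k\ge2}\binom dk^{1/2}P_k(x),$$
with independent terms. Fix $\kappa>1$ and take $\eta$ from Lemma 4.2. Choose $0<\varepsilon<\eta$ with $(1+\varepsilon)/(1-\varepsilon)<1+\eta$. Then choose $\delta$ with $(3/\varepsilon)^{2\delta}<e^{c_\varepsilon}$. Put
$$t=\kappa J\sqrt n,\qquad T=(\kappa J)^{1/2}n^{3/4},\qquad L=\sqrt{(d-1)n/t}\asymp n^{1/4}.$$

Condition on a matrix $G$ in the event $\mathcal A$ of Lemma 4.1(c). Let $w,e$ be left and right unit singular vectors for $s_{\min}$, so that
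$$\langle G^{-1}y,e\rangle=\langle y,w\rangle/s_{\min}.$$
Let $\Pi$ project onto the span of the left singular vectors with singular value at most $n^{3/8}$. Its rank is at most $\delta n$, and
$$\|G^{-1}y\|\le t^{-1/2}\|\Pi y\|+n^{-3/8}\|y\|.$$

The unit sphere in the range of $\Pi$ has an $\varepsilon$-net of at most $(3/\varepsilon)^{2\delta n}$ points. By Lemma 4.1(a), (b), the following hold with conditional probability tending to $1$, uniformly in $G$:
$$\|\Pi P_2\|\le\frac{1+\varepsilon}{1-\varepsilon}\sqrt{2n},\qquad\|\langle P_2,w\rangle\|\ge(1-\varepsilon)\sqrt{2n},\qquad\|P_k\|\le n^{3/5}\ \ (k\ne3).$$

Condition also on such $P_k$, $k\ne3$, and let the unit vector $v$ maximize $|\langle P_2(v),w\rangle|$. Decompose
$$P_3(x)=\xi\,\langle x,v\rangle^3w+\widetilde P(x),\qquad\xi=\langle P_3(v),w\rangle .$$
The variable $\xi$ is standard Gaussian. It is uncorrelated with $\widetilde P$, hence independent of it. Since $\|\widetilde P\|\le2\|P_3\|$, we have $\|\widetilde P\|\le n^{3/5}$ with probability tending to $1$. We require this and $T\le|\xi|\le T+1$. The latter has probability at least $e^{-bT^2/2-O(T)}$.

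All our requirements hold together with probability at least
$$\exp\big(-\tfrac b2nt-\tfrac b2T^2-O(n\log n)\big)=\exp\big(-b\kappa Jn^{3/2}-O(n\log n)\big).$$

Now $a_k=\big(\binom dk/d\big)^{1/2}\|G^{-1}P_k\|$ and $n^{3/5-3/8}=o(L)$. Therefore
$$(1-\varepsilon-o(1))L\le|c_2|\le a_2\le\Big(\frac{1+\varepsilon}{1-\varepsilon}+o(1)\Big)L .$$
Since $n^{3/5}=o(T)$, both $|c_3|$ and $a_3$ are asymptotic to
$$\sqrt{\frac{(d-1)(d-2)}6}\;\frac{T}{\sqrt t}=\frac{(d-1)\sqrt n}{J}=\kappa L^2 .$$
For $k\ge4$ we have $a_k=O(n^{3/5-1/4})=o(L^{k-1})$. Lemma 4.2 gives $\gamma_0<\gamma$ for large $n$. Letting $\kappa\downarrow1$ completes the proof. ∎

**Corollary 4.4.** For fixed $d\ge3$ and large $n$, the following holds with probability at least $1-e^{-cn^{3/2}}$. For all $x_0,y\in\mathbb K^n$, if $F-y$ satisfies (H) at $x_0$ with a triple from a valid criterion, then Smale's test $\beta\gamma_S\le3-2\sqrt2$ already holds.

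*Proof.* The numbers $a_k$ do not depend on $y$. Outside $\mathcal E_3$, Lemma 3.1 gives $\gamma_S=a_2\le g_0$. Apply Lemma 3.2. ∎

## 5. Numerical examples

**Example 5.1.** For $g_0/g=0.99$, Table 1 of [1] admits $\beta g\le0.1765\ldots$. Take $g=1$, $g_0=0.99$ and $\beta=0.176$. Then
$$\beta g_0=0.17424>3-2\sqrt2 .$$
The scalar function in the proof of Lemma 3.2, rescaled to this $g_0$, satisfies (H) and has no zero in its domain. So Theorem 3.3 of [1] cannot hold with this tabulated bound.

**Example 5.2.** Example 4.1 of [1] concerns
$$F(x)=x-1-\mu\,\mathcal G(x^3),\qquad x_0=1,$$
which we consider on all of $C[0,1]$ with the maximum norm. Here $\mathcal G$ is the Green operator of $-d^2/ds^2$ with zero boundary values, and we take $0<\mu<8/3$.

Since $\|\mathcal G\|=1/8$, the Neumann series shows that $B=\mu(I-3\mu\mathcal G)^{-1}\mathcal G$ is a positive operator. Also
$$\Gamma F(1+h)=-B1+h-3B(h^2)-B(h^3).$$
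The exact constants are therefore $\beta=\|B1\|=\|B\|$, $a_2=3\beta$ and $a_3=\beta$. The function $y=B1$ solves $-y''=\mu(1+3y)$ with $y(0)=y(1)=0$, so
$$\beta=\tfrac13\big(\sec(\sqrt{3\mu}/2)-1\big).$$
Smale's test $\beta\gamma_S=\max\{3\beta^2,\beta^{3/2}\}\le3-2\sqrt2$ holds exactly when
$$\mu\le\mu_*=\tfrac43\arccos^2\frac1{1+\sqrt6-\sqrt3}=1.2015\ldots$$
This covers every parameter in Table 2 of [1], all of which are below $0.86$.

For $\mu_*<\mu<8/3$, every admissible $g_0$ satisfies $\beta g_0\ge3\beta^2>3-2\sqrt2$. By Lemma 3.2, no valid criterion based on (H) applies. With this norm and starting point, the center constant adds no value of $\mu\in(0,8/3)$ to the classical range.

## 6. Conclusion

For holomorphic operators on complex Banach spaces, the center constant improves on the γ-constant by at most the sharp factor $(5+\sqrt2)/4$. No valid criterion based on (H) reaches past $\beta\gamma=0.29743\ldots$ for these operators. For Kostlan–Shub–Smale systems of fixed degree $d\ge3$ with Euclidean norms, the center constant gives no improvement at any starting point, outside an event of probability $\exp(-\Theta(n^{3/2}))$. We have not determined the best ratio $\gamma/\gamma_0$ in Hilbert spaces, or the exact constant in the exponent for $\mathcal E_3$.
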